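# The Cost of Pooling the Scale in the Density Power Divergence Test for Two Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two normal populations share a variance, it is customary to estimate that variance from both samples together. The robust two sample test of Basu, Mandal, Martin and Pardo (2015), built on the density power divergence, keeps this custom. We ask what pooling costs against fixed alternatives. We consider uncontaminated normal samples of comparable sizes, a tuning parameter $0<\beta\le1$, and the global minimizer of the divergence. We determine the exponential rates, in the sample size, of the type II error and of the exact $p$-value, and we expand both rates up to $o(1)$ as the standardized effect $\delta$ grows. With $c=\beta(1+\beta)^{-3/2}$, the type II error exponent grows only like $2c\log\delta$, whereas that of the $t$-test is quadratic in $\delta$. As $\delta\to\infty$, the Hodges–Lehmann efficiency therefore tends to $0$, while the Bahadur efficiency tends to $2c/3$. The cause is that a chance cluster in one sample shrinks the common scale and destabilizes the estimated mean of the other. Pooling is responsible for the logarithmic growth: if the samples are fitted separately, the local efficiency is unchanged and both limiting efficiencies equal $c$.

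**Keywords and phrases:** Density Power Divergence, Large Deviations, Bahadur Efficiency, Hodges–Lehmann Efficiency, Two Sample Problem.

## 1 Introduction: Motivation and Background

A robust test is a form of insurance, and its premium is the efficiency lost when the data are clean. The premium is usually computed against local alternatives. An experimenter also wants to know that a large effect will almost never be missed, and that it will produce a very small $p$-value. Local calculations do not answer these questions.

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from $\mathcal N(\mu_{10},\sigma_0^2)$ and $\mathcal N(\mu_{20},\sigma_0^2)$, with all three parameters unknown. We test
$$H_0:\mu_{10}=\mu_{20}\quad\text{against}\quad H_1:\mu_{10}\ne\mu_{20}.$$
Put $n=n_1+n_2$ and $\delta=|\mu_{10}-\mu_{20}|/\sigma_0$. Limits in $n$ are taken with $n_i/n\to w_i\in(0,1)$. For the two sample $t$-test, the type II error at a fixed level is $e^{-nH_t(\delta)+o(n)}$ and the $p$-value is $e^{-nB_t(\delta)+o_p(n)}$, where
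$$H_t(\delta)=\tfrac12w_1w_2\delta^2,\qquad B_t(\delta)=\tfrac12\log(1+w_1w_2\delta^2).\tag{1}$$
The ratios of the exponents of another test to $H_t$ and $B_t$ are its Hodges–Lehmann and Bahadur efficiencies (Bahadur, 1971; Nikitin, 1995).

Basu et al. (2015) proposed a robust competitor based on the density power divergence (DPD) of Basu et al. (1998). They estimate the two means and one common scale by minimizing the DPD with tuning parameter $\beta$. They show that the three estimators are asymptotically independent and that the test is consistent. Its Pitman efficiency is $1/v_\beta$, where $v_\beta=(1+\beta)^3(1+2\beta)^{-3/2}$; this is $0.988$ at $\beta=0.1$. To first order, then, neither sample affects the estimated mean of the other. We ask whether this remains so for the rare samples on which the test errs. The answer depends on the constant
$$c=\beta(1+\beta)^{-3/2}.$$
Throughout the paper $0<\beta\le1$, so that $c<1/2$.

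Basu et al. (1998) found $c$ as the breakdown point of the one sample normal location and scale estimator under point mass contamination. Later work on DPD procedures has treated contiguous power and influence functions (Ghosh et al., 2018), breakdown points (Roy et al., 2023), and the trade-off between breakdown and asymptotic variance (Roy et al., 2026). Large deviations of M-estimators were studied by Sievers (1978) and Arcones (2006), and those of minimum Hellinger distance estimators by Vidyashankar and Collamore (2021). He et al. (1990) linked the tails of an estimator at a fixed sample size to its breakdown point, and Kremer (1983) surveys the Bahadur efficiency of rank tests at distant alternatives. High breakdown regression methods are known to have difficulties with categorical predictors (Maronna and Yohai, 2000). We know of no earlier determination of the error exponents of a DPD test, nor of the logarithmic rates that a shared scale produces.

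**Example 1 (Two observations decide a mean).** Take $\beta=0.1$ and $n_1=n_2=50$, so that $nc\approx8.67$. Let seven of the $X$'s approach a point $x_0$ and two of the $Y$'s approach a point $y_0$. Keep the other observations fixed, distinct, and different from these points. Since $7+2>nc$, the maximum of the objective function (2) below tends to infinity, and the estimated scale tends to zero. Since $7+1<nc$, the estimate of $\mu_{20}$ must then tend to $y_0$, however far $y_0$ lies from the other 48 values. The same pair could not collapse the scale of a separate fit to the $Y$'s, because $2<50c$.

Clean data produce such configurations rarely, but often enough to determine the error exponents at large effects. Section 2 gives the large deviations of the estimator, and Section 3 gives the exponents of the test. Section 4 compares them with those of a test that does not pool. Section 5 has some concluding remarks, and the proofs are in the Appendix.

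## 2 The Minimum DPD Estimator: Large Deviations

Let $k(u)=e^{-\beta u^2/2}$. For a pair $Q=(Q_1,Q_2)$ of distributions on $\mathbb R$ and $\eta=(\mu_1,\mu_2,\sigma)\in\Theta=\mathbb R^2\times(0,\infty)$, define
$$m_i(\mu,\sigma)=\int k\Big(\frac{x-\mu}{\sigma}\Big)dQ_i(x),\qquad G_Q(\eta)=\sigma^{-\beta}\Big\{\sum_{i=1}^2w_im_i(\mu_i,\sigma)-c\Big\}.\tag{2}$$
Let $\mathcal M(Q)$ be the set of global maximizers of $G_Q$. We always have $G_Q(\eta)\le\sigma^{-\beta}$, and $G_Q(0,0,\sigma)>0$ for large $\sigma$. At a maximizer, therefore, $\sum_iw_im_i>c$, and each $\mu_i$ maximizes $m_i(\cdot,\sigma)$.

The objective function of Basu et al. (2015) is a negative multiple of (2), with the empirical distributions for $Q_i$ and with $n_i/n$ for $w_i$. Suppose that $nc>2$ and that there are no ties, which holds almost surely. The braces in (2) are then negative for small $\sigma$, and the optimal $\mu_i$ lie in the ranges of the samples. So the set of maximizers is compact and not empty. The minimum DPD estimator (MDPDE) $\widehat\eta=(\widehat\mu_1,\widehat\mu_2,\widehat\sigma)$ is taken to be its lexicographically smallest element. It is equivariant under separate shifts and a common rescaling of the samples.

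Write $\Phi$ for the standard normal distribution, $\varphi$ for its density, and $K(P)$ for the Kullback–Leibler divergence of $P$ from $\Phi$. Put
$$\mathcal K(Q)=w_1K(Q_1)+w_2K(Q_2),\qquad J(\eta)=\inf\{\mathcal K(Q):\eta\in\mathcal M(Q)\}.$$

**Theorem 1.** *The function $J$ is finite, has compact level sets, and vanishes only at $(0,0,1)$. The standardized estimator*
$$\widehat\eta^*=\Big(\frac{\widehat\mu_1-\mu_{10}}{\sigma_0},\frac{\widehat\mu_2-\mu_{20}}{\sigma_0},\frac{\widehat\sigma}{\sigma_0}\Big)$$
*satisfies the large deviation principle with rate function $J$. That is, for closed $F$ and open $O$ in $\Theta$,*
$$\limsup\tfrac1n\log P(\widehat\eta^*\in F)\le-\inf_FJ,\qquad\liminf\tfrac1n\log P(\widehat\eta^*\in O)\ge-\inf_OJ.$$

*Proof.* See Appendix.

The passage from Sanov's theorem to statistical functionals is classical (Groeneboom et al., 1979). Our main task is to evaluate $J$ far from its zero. The next theorem shows that the first sample destabilizes the estimate of the second mean exactly when its share of the data is at least $c$.

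**Theorem 2.** *For every $\Delta>0$ the limit $R(\Delta)=-\lim\frac1n\log P(|\widehat\mu_2-\mu_{20}|\ge\Delta\sigma_0)$ exists. As $\Delta\to\infty$,*
$$R(\Delta)\sim\begin{cases}\frac12(c-w_1)\Delta^2,&w_1<c,\\ c(1+2/\beta)\log\Delta,&w_1=c,\\ 2c\log\Delta,&w_1>c.\end{cases}$$

*Proof.* See Appendix.

Since $c<1/2$, the estimated mean of the smaller sample always falls under the third case.

## 3 The Error Exponents of the DPD Test

Let $T_n=|\widehat\mu_1-\widehat\mu_2|/\widehat\sigma$. The statistic of Basu et al. (2015) has a second tuning parameter $\gamma\ge0$, and it simplifies to
$$S_\gamma=\frac{2n_1n_2}{nv_\beta}\,\frac{1+\gamma}{\gamma}\Big[1-\exp\Big\{-\frac{\gamma T_n^2}{2(1+\gamma)}\Big\}\Big],$$
with $\gamma=0$ understood as a limit. At nominal level $\alpha\in(0,1)$ the DPD test rejects when $S_\gamma>\chi^2_\alpha(1)$. Since $S_\gamma$ increases with $T_n$, the test accepts when $T_n\le t_n$, where $t_n\in(0,\infty]$ and $nt_n^2$ has a finite positive limit. The null distribution of $T_n$ is free of the parameters. We write $p_n$ for the exact $p$-value computed from it.

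**Theorem 3.** *Fix $\delta>0$. For every $\alpha\in(0,1)$ and $\gamma\ge0$,*
$$-\tfrac1n\log P(S_\gamma\le\chi_\alpha^2(1))\to H(\delta)=\min\{J(\eta):|\mu_1-\mu_2|=\delta\},$$
*and, in probability,*
$$-\tfrac1n\log p_n\to B(\delta)=\min\{J(\eta):|\mu_1-\mu_2|\ge\delta\sigma\}.$$

*Proof.* See Appendix.

To expand these exponents, put $a=\sqrt{\pi/(2\beta)}$ and $h(p)=-p\log p-(1-p)\log(1-p)$. For $z\ge0$ let $N_z=\int\min\{\varphi(x),\varphi(z)\}dx$ and $\rho_z=\varphi(z)/N_z$. For $r>0$ define
$$\Gamma(r)=\min_{z\ge0}\big\{r\log\rho_z-\log N_z-\tfrac23z^3\rho_z\big\}.$$

**Theorem 4.** *Fix $\beta\in(0,1]$ and label the samples so that $w_1\ge w_2$. As $\delta\to\infty$,*
$$H(\delta)=2c\log\delta+\frac c2\log\log\delta+A_1+o(1),$$
$$B(\delta)=\frac{2c}3\log\delta+\frac c2\log\log\delta+A_3+o(1),$$
*where*
$$A_\kappa=\frac c2\log\frac{4+2\beta}{\kappa}-w_1h\Big(\frac c{w_1}\Big)+\frac c\kappa\log\frac{e\kappa aw_2}{c}+w_2\Gamma\Big(\frac c{\kappa w_2}\Big).$$

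*Proof.* See Appendix.

The leading terms have a simple heuristic explanation. Take $\sigma_0=1$. To push $\widehat\sigma$ down to $s$, a fraction $c$ of the data must fall in a window of about that width. This costs $c\log(1/s)$ in the exponent, and the larger sample can supply the whole cluster. The other estimated mean is then the mode of a kernel density estimate with bandwidth of order $s$. A fraction of order $s$ of its sample can move it by $D$, at a cost of order $sD^2$. A type II error needs $D=\delta$, and the best $s$ is of order $\delta^{-2}$. A value $T_n=\delta$ under $H_0$ needs $D=\delta s$, and the best $s$ is of order $\delta^{-2/3}$.

Comparison with (1) gives the limiting efficiencies.

**Corollary 1.** *As $\delta\to\infty$, $H(\delta)/H_t(\delta)\to0$ and $B(\delta)/B_t(\delta)\to2c/3$.*

One might expect a large effect to be missed because the scale has been overestimated. The opposite is true.

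**Corollary 2.** *There is a constant $C$ such that, for every sufficiently large fixed $\delta$,*
$$P\big(C^{-1}\delta^{-2}<\widehat\sigma/\sigma_0<C\delta^{-2}\ \big|\ S_\gamma\le\chi^2_\alpha(1)\big)\to1\qquad(n\to\infty).$$

*Proof.* See Appendix.

The loss is also present at every fixed sample size.

**Theorem 5.** *Fix $n_1,n_2\ge2$ with $nc>2$, and fix $\alpha$ and $\gamma$. There is $b=b(n_1,n_2,\alpha,\beta,\gamma)>0$ such that $P(S_\gamma\le\chi^2_\alpha(1))\ge be^{-\delta^2}$ for all $\delta>0$.*

*Proof.* See Appendix.

The coefficient of $\delta^2$ here does not grow with $n$. For the $t$-test with critical value $t$, the Cauchy–Schwarz inequality bounds the type II error by
$$P\Big(\chi^2_{n-1}\ge\frac{n_1n_2}{n}\,\frac{n-2}{n-2+t^2}\,\delta^2\Big).$$
With $n_1=n_2=7$ and $\alpha=0.05$, this is at most $P(\chi^2_{13}\ge2.5\,\delta^2)=o(e^{-\delta^2})$. Thus, however large its samples, the DPD test misses a sufficiently large effect more often than a $t$-test with seven observations in each group.

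## 4 Comparison with the Test that Does Not Pool

Let $(\widetilde\mu_i,\widetilde\sigma_i)$ be the global MDPDE computed from sample $i$ alone. Following the Wald-type construction of Ghosh et al. (2018), reject $H_0$ when
$$\frac{(\widetilde\mu_1-\widetilde\mu_2)^2}{v_\beta(\widetilde\sigma_1^2/n_1+\widetilde\sigma_2^2/n_2)}>\chi^2_\alpha(1).$$
This test ignores the equality of the variances, and it also has Pitman efficiency $1/v_\beta$.

**Theorem 6.** *Under the normal model with a common variance, the type II error exponent $\widetilde H(\delta)$ and the exact $p$-value exponent $\widetilde B(\delta)$ of this test exist for every $\delta>0$. As $\delta\to\infty$,*
$$\widetilde H(\delta)\sim\tfrac12cw_1w_2\delta^2,\qquad\widetilde B(\delta)\sim c\log\delta.$$

*Proof.* See Appendix.

At large effects, the test that uses the correct assumption of equal variances is thus worse by both criteria. Table 1 evaluates the limits. Its first three columns are the positive values of $\beta$ used in the simulations of Basu et al. (2015).

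**Table 1.** Efficiencies relative to the $t$-test. The last three rows are limits as $\delta\to\infty$.

| $\beta$ | 0.05 | 0.10 | 0.15 | 0.50 | 1 |
|---|---|---|---|---|---|
| Pitman, both tests | 0.997 | 0.988 | 0.975 | 0.838 | 0.650 |
| Hodges–Lehmann, pooled | 0 | 0 | 0 | 0 | 0 |
| Bahadur, pooled | 0.031 | 0.058 | 0.081 | 0.181 | 0.236 |
| Hodges–Lehmann and Bahadur, separate | 0.046 | 0.087 | 0.122 | 0.272 | 0.354 |

## 5 Concluding Remarks

Under the model, pooling the scale brings the DPD test no gain in Pitman efficiency, and it turns a quadratic error exponent into a logarithmic one. Lowering $\beta$ does not help at distant alternatives, since $c$ decreases with $\beta$. The parameter $\gamma$ affects neither exponent. Fitting the samples separately restores quadratic growth.

The results have two limitations. First, they concern the global minimizer, which is how the estimator is defined. An algorithm that stops at a local minimum near the sample medians computes a different estimator, and we make no claim about it. Second, the expansions hold for fixed $\beta$ as $\delta\to\infty$. They may set in very late when $\beta$ is small, and the constant $b$ in Theorem 5 may be very small. They do not conflict with the good power observed in simulations at moderate effects.

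## Appendix

The letter $C$ denotes positive constants that depend only on $\beta$, the weights, and quantities declared to be fixed.

We use two standard results (Dembo and Zeitouni, 1998, Section 6.2). The first is Sanov's theorem: for standard normal data, the pair of empirical distributions satisfies the large deviation principle in the weak topology, with speed $n$ and rate function $\mathcal K$. This function is convex and has compact level sets. The second is the inequality
$$K(P)\ge\int f\,dP-\log\int e^f\,d\Phi,\tag{3}$$
valid for measurable $f$ bounded below with $e^f$ integrable. The supremum of its right side over bounded continuous $f$ equals $K(P)$. In particular,
$$K(P)\ge\frac t2\int x^2dP+\frac12\log(1-t),\qquad0<t<1.\tag{4}$$

We also use three direct calculations. First, $K(\mathcal N(\nu,\tau^2))=\log(1/\tau)+(\nu^2+\tau^2-1)/2$. Second,
$$\int k\Big(\frac{x-\mu}\sigma\Big)\,\mathcal N(\nu,\tau^2)(dx)=\frac\sigma\omega\exp\Big\{-\frac{\beta(\mu-\nu)^2}{2\omega^2}\Big\},\qquad\omega^2=\sigma^2+\beta\tau^2.\tag{5}$$
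This is at most $C\min(\sigma,1)$ if $\tau=1$ or if $|\mu-\nu|\ge1$. The third is the *shift rule*: translating $Q_i$ by $u$ adds $u$ to the coordinate $\mu_i$ of every maximizer, and adds $u\int x\,dQ_i+u^2/2$ to $K(Q_i)$.

**Lemma 1.** *Let $Q_1$ and $Q_2$ have no atoms. Then $\mathcal M(Q)\ne\emptyset$. Suppose that $Q^{(l)}\to Q$ weakly and that $\eta_l\in\mathcal M(Q^{(l)})$, where the maximizers may be computed with weights that converge to $(w_1,w_2)$. Then a subsequence of $(\eta_l)$ converges to a point of $\mathcal M(Q)$.*

*Proof.* If $\eta'_l\to\eta'$ in $\Theta$, the integrands in (2) converge uniformly, so $G_{Q^{(l)}}(\eta'_l)\to G_Q(\eta')$. It therefore suffices to confine $\eta_l$ to a compact set.

Since $\sup G_Q>0$ and $G_{Q^{(l)}}\le\sigma^{-\beta}$, the scales $\sigma_l$ are bounded above. The limiting distribution functions are continuous, so those of $Q^{(l)}_i$ converge uniformly. If $\sigma_l\to0$ along a subsequence, both integrals in (2) would then tend to zero, contradicting $\sum w_im_i>c$. Finally, the $i$th integral is bounded away from zero at $\mu_i=0$, while by tightness it tends to zero if $|\mu_i|\to\infty$. So the means are bounded.

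The same argument, applied to a maximizing sequence for $G_Q$ whose means are optimal for its scales, gives $\mathcal M(Q)\neq\emptyset$. ∎

Put $\psi(u)=(1-u^2)k(u)$ and
$$\ell(\sigma)=L+\tfrac12\log\{(2+\beta)L\},\qquad L=\max\{1,\log(1/\sigma)\}.$$
The function $\psi$ is positive only on $(-1,1)$. It has its unique maximum at $0$, near which $\psi(u)=1-(2+\beta)u^2/2+O(u^4)$. By Laplace's method,
$$\Lambda(\lambda):=\varphi(0)\int(e^{\lambda\psi(u)}-1)_+\,du\sim\frac{e^\lambda}{\sqrt{(2+\beta)\lambda}}\qquad(\lambda\to\infty).$$
Hence, for fixed real $\zeta$,
$$\sigma\Lambda(\ell(\sigma)+\zeta)\to e^\zeta\qquad(\sigma\to0).\tag{6}$$

**Lemma 2.** *Let $\eta\in\mathcal M(Q)$ with $\mathcal K(Q)<\infty$. Write $m_i=m_i(\mu_i,\sigma)$ and $V_i=\int x^2dQ_i$. Then:*

*(a) $\sum_iw_i\int\psi((x-\mu_i)/\sigma)\,dQ_i=c$.*

*(b) $m_i\mu_i^2\le\int x^2k((x-\mu_i)/\sigma)\,dQ_i\le V_i$.*

*(c) The maximum of the density of $Q_i*\mathcal N(0,\sigma^2/\beta)$ is $m_i/(2a\sigma)$.*

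*(d) $\mathcal K(Q)\ge c\ell(\sigma)+\frac14\sum_iw_iV_i-C$.*

*(e) $(1+V_i)^{3/2}\ge\frac12\min(\sigma,1)\,\mu_i^2$.*

*Proof.* Part (a) is the equation $\partial G_Q/\partial\sigma=0$. The equation $\partial G_Q/\partial\mu_i=0$ says that $\mu_i$ is the mean of the probability measure $m_i^{-1}k((x-\mu_i)/\sigma)\,dQ_i$, which gives (b). The density in (c) is $m_i(\cdot,\sigma)/(2a\sigma)$, and it is maximized at $\mu_i$.

For (d), take $f(x)=\ell(\sigma)\psi((x-\mu_i)/\sigma)+x^2/4$ in (3). If $\sigma\le1/e$, then $\int e^fd\Phi\le\sqrt2+\sigma\Lambda(\ell(\sigma))\le C$ by (6). If $\sigma>1/e$, then $\ell(\sigma)$ is constant and again $\int e^fd\Phi\le C$. Sum over $i$ with weights $w_i$ and use (a).

A density bounded by $\rho$ has second moment at least $1/(12\rho^2)$. By (c),
$$m_i\ge\frac{\sqrt{\pi/6}\;\sigma}{\sqrt{\beta V_i+\sigma^2}}\ge\frac{\min(\sigma,1)}{2\sqrt{1+V_i}}.$$
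Together with (b), this gives (e). ∎

**Lemma 3.** *Fix $\theta_i\in(0,1]$ with $\sum_iw_i\theta_i>c$, and let $Q_i=(1-\theta_i)\Phi+\theta_i\mathcal N(\nu_i,\tau^2)$. There is $\tau_0\in(0,1)$ such that, for $\tau\le\tau_0$ and all $\nu_i$, every $\eta\in\mathcal M(Q)$ satisfies $\sigma\le C\tau$ and $|\mu_i-\nu_i|<1$. Moreover, $K(Q_i)\le\theta_i\{\log(1/\tau)+\nu_i^2/2\}$.*

*Proof.* Taking $\mu_i=\nu_i$ and $\sigma$ a large fixed multiple of $\tau$ shows, by (5), that $\sup G_Q\ge C^{-1}\tau^{-\beta}$. So a maximizer has $\sigma\le C\tau$. It also satisfies $c<\sum w_im_i\le C\sigma+\sigma/\omega$, so $\sigma/\omega\ge c/2$ for small $\tau$. Then $m_i(\nu_i,\sigma)\ge\theta_ic/2$, whereas $m_i(\mu,\sigma)\le C\tau$ for $|\mu-\nu_i|\ge1$. The last assertion follows from the convexity of $K$. ∎

In the next two lemmas $\kappa\in\{1,3\}$ and $s_\delta=\delta^{-2/\kappa}$.

**Lemma 4.** *Fix $C_0$ and let $\delta$ be large. Suppose that $\eta\in\mathcal M(Q)$, that $\max_i|\mu_i|\ge\frac12\delta\sigma^{(\kappa-1)/2}$, and that $\mathcal K(Q)\le c\ell(s_\delta)+C_0$. Then $C^{-1}\le\sigma/s_\delta\le C$, $V_1+V_2\le C$ and $\mathcal K(Q)\ge c\ell(s_\delta)-C$.*

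*Proof.* Parts (d) and (e) of Lemma 2 give
$$c\ell(\sigma)+C^{-1}\{\min(\sigma,1)\sigma^{\kappa-1}\delta^2\}^{2/3}\le c\ell(s_\delta)+C.$$
The right side is $O(\log\delta)$, so $\sigma<1$. The expression in braces then equals $y^\kappa$, where $y=\sigma/s_\delta$. If $y<1$, then $\ell(\sigma)-\ell(s_\delta)\ge\log(1/y)$, which bounds $y$ below. If $y>1$, then $\ell(s_\delta)-\ell(\sigma)\le\frac32\log y$, which bounds $y$ above. The other two assertions now follow from (d). ∎

For a density $q$ we write $K(q)$ for the divergence of the corresponding distribution.

**Lemma 5.** *Suppose $w_1>c$. Fix $y>0$, $\xi>0$ and a bounded density $q$ with $K(q)<\infty$. For large $\delta$ there are $Q$ and $\eta\in\mathcal M(Q)$ with $\mu_1=0$, with $\mu_2=\delta$ if $\kappa=1$ and $\mu_2\ge\delta\sigma$ if $\kappa=3$, and with*
$$\mathcal K(Q)\le c\ell(s_\delta)-w_1h(c/w_1)-c\log y+w_2\{K(q)+a\|q\|_\infty(1+\xi)^\kappa y^\kappa\}+o(1).$$

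*Proof.* Put $s=ys_\delta$, $L=\log(1/s)$ and $\rho=\|q\|_\infty$. Define
$$\tau=e^{-\ell(s)}=\frac s{\sqrt{(2+\beta)L}},\qquad\varepsilon=\frac c{2L},\qquad p=\frac{c+\varepsilon}{w_1},$$
$$\theta=2a(1+\xi)\rho s,\qquad\nu=\delta\{(1+\xi)s\}^{(\kappa-1)/2},$$
and take
$$Q_1=(1-p)\Phi+p\,\mathcal N(0,\tau^2),\qquad Q_2=(1-\theta)\,q(x)dx+\theta\,\mathcal N(\nu,\tau^2).$$

*The cost.* We have $K(Q_1)=pK(\mathcal N(0,\tau^2))-I$, where $I$ is the mutual information between an observation from $Q_1$ and the label of its mixture component. The indicator of $[-\sqrt\tau,\sqrt\tau]$ identifies the label with probability tending to one, so $I\ge h(c/w_1)-o(1)$. Since $\varepsilon\ell(s)\to c/2$,
$$w_1K(Q_1)\le(c+\varepsilon)\{\ell(s)-\tfrac12\}-w_1h(c/w_1)+o(1)=c\ell(s_\delta)-c\log y-w_1h(c/w_1)+o(1).$$
By convexity,
$$K(Q_2)\le K(q)+\theta\ell(s)+\tfrac12\theta\nu^2=K(q)+a\rho(1+\xi)^\kappa y^\kappa+o(1).$$

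*The optimal scale.* By (5), $\mu_1=0$ is the unique optimal first mean for every $\sigma$, and
$$\max_{\mu_1,\mu_2}\sum_iw_im_i=(c+\varepsilon)(1+\beta\tau^2/\sigma^2)^{-1/2}+r_\delta(\sigma),\qquad0\le r_\delta(\sigma)\le C\{\min(\sigma,1)+s\}.$$
Let $F_\delta(u)=s^\beta\varepsilon^{-1}\max_{\mu_1,\mu_2}G_Q(\mu_1,\mu_2,us)$. As $s=o(\varepsilon)$, expanding the square root gives
$$F_\delta(u)\to u^{-\beta}\Big(1-\frac{\beta}{(2+\beta)u^2}\Big)$$
uniformly on compact subsets of $(0,\infty)$. The limit has its unique maximum, which is positive, at $u=1$.

Small and large $u$ cannot compete. Fix $u_0$ with $u_0^2<\beta/(2+\beta)$. Since $(1+\beta\tau^2/\sigma^2)^{-1/2}$ increases with $\sigma$, we have $F_\delta<0$ on $(0,u_0]$ for large $\delta$. Since $\min(us,1)\le(us)^\beta$, we have, uniformly for $u\ge1$,
$$F_\delta(u)\le u^{-\beta}+C(s+s^\beta)/\varepsilon=u^{-\beta}+o(1).$$
Hence every maximizer has $\sigma/s\to1$.

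*The second mean.* At such a $\sigma$, the component $q$ contributes at most $2a\rho\sigma=\theta(1+o(1))/(1+\xi)$ to $m_2(\mu,\sigma)$, for every $\mu$. By (5), $m_2(\nu,\sigma)\ge\theta(1-o(1))$. At the maximizing $\mu_2$, the exponential factor in (5) must therefore be at least $\xi/(1+\xi)-o(1)$. Thus $\mu_2=\nu+O(s)$.

If $\kappa=3$, this gives $\mu_2\ge\delta\sigma$ for large $\delta$. If $\kappa=1$, translate $Q_2$ by $\delta-\mu_2=O(s)$. The mean of $Q_2$ is bounded, so by the shift rule the cost changes by $o(1)$. ∎

**Proof of Theorem 1:** By equivariance we may take standard normal data. If $\mathcal K(Q)<\infty$, then $Q$ has no atoms. Lemma 1 and the compactness of $\{\mathcal K\le\lambda\}$ show that a finite infimum in the definition of $J$ is attained, and that $\{J\le\lambda\}$ is compact.

Let $P_\eta=(\mathcal N(\mu_1,\sigma^2),\mathcal N(\mu_2,\sigma^2))$. Maximizing $G_{P_\eta}$ amounts to minimizing a weighted sum of two density power divergences, which vanishes only at $\eta$. Hence $\mathcal M(P_\eta)=\{\eta\}$. It follows that $J$ is finite and vanishes only at $(0,0,1)$.

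Let $F$ be closed and $0\le\lambda<\inf_FJ$. The set $\{\mathcal K\le\lambda\}$ has an open neighbourhood $U$ such that, for large $n$, $\widehat\eta\notin F$ whenever the empirical pair lies in $U$. Otherwise Lemma 1 would give a point of $F\cap\mathcal M(Q)$ with $\mathcal K(Q)\le\lambda$. Sanov's upper bound for the complement of $U$ proves the first inequality.

Let $\eta\in O$ and let $Q$ attain $J(\eta)$. Since $G_Q$ is affine in $Q$, the pair $Q^\epsilon=(1-\epsilon)Q+\epsilon P_\eta$ has $\eta$ as its only maximizer. By Lemma 1, for large $n$ we have $\widehat\eta\in O$ whenever the empirical pair lies in a suitable neighbourhood of $Q^\epsilon$. Sanov's lower bound and convexity give
$$\liminf\tfrac1n\log P(\widehat\eta\in O)\ge-(1-\epsilon)J(\eta)-\epsilon\mathcal K(P_\eta).$$
Now let $\epsilon\to0$. ∎

**Proof of Theorem 2:** By the shift rule, $J$ has the same infimum over $\{|\mu_2|\ge\Delta\}$ and over its interior. So $R(\Delta)$ exists and equals this infimum.

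*The case $w_1>c$.* Lemmas 4 and 5, with $\kappa=1$ and $\delta=\Delta$, give $R(\Delta)=c\ell(\Delta^{-2})+O(1)$.

*The case $w_1<c$.* Every maximizer has $w_2m_2\ge c-w_1$. Lemma 2(b) and (4) give $R(\Delta)\ge\frac t2(c-w_1)\Delta^2-O(1)$ for each fixed $t<1$. For the upper bound, apply Lemma 3 with $\theta_1=1$, $\nu_1=0$, $\nu_2=\Delta+1$ and $\tau=\tau_0$, taking $\theta_2$ arbitrarily close to $(c-w_1)/w_2$ from above.

*The case $w_1=c$, upper bound.* Fix $\xi\in(0,1)$, put $\tau=\Delta^{-1-2/\beta-2\xi}$, and take
$$Q_1=\mathcal N(0,\tau^2),\qquad Q_2=(1-\Delta^{-2})\Phi+\Delta^{-2}\mathcal N(\Delta+1,\tau^2).$$
Then $\mathcal K(Q)\le c\log(1/\tau)+O(1)$. By (5),
$$G_Q(0,\Delta+1,\Delta^{-2/\beta-\xi})\ge(w_2-o(1))\Delta^{\beta\xi}\to\infty.$$
If $|\mu_2-\Delta-1|\ge1$, then $G_Q(\eta)\le\sigma^{-\beta}w_2m_2\le C\sigma^{-\beta}\min(\sigma,1)\le C$. So for large $\Delta$ every maximizer has $\mu_2\ge\Delta$, and $R(\Delta)\le c(1+2/\beta+2\xi)\log\Delta+O(1)$.

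*The case $w_1=c$, lower bound.* Let $\eta\in\mathcal M(Q)$ with $|\mu_2|\ge\Delta$ and $\mathcal K(Q)=R(\Delta)=O(\log\Delta)$. By (4), $V_i=O(\log\Delta)$, and by Lemma 2(b), $m_2\le\Delta^{-2+o(1)}$. From
$$0<\sigma^\beta G_Q(\eta)=w_2m_2-c(1-m_1)$$
we obtain $1-m_1\le\Delta^{-2+o(1)}$ and $G_Q(\eta)\le\sigma^{-\beta}\Delta^{-2+o(1)}$. On the other hand, $k(u)\ge1-\beta u^2/2$ gives $G_Q(0,0,\log\Delta)\ge(1-c-o(1))(\log\Delta)^{-\beta}$. Hence $\sigma\le\Delta^{-2/\beta+o(1)}$.

Let $E$ be the interval with centre $\mu_1$ and radius $\sigma\Delta^{-1+\xi}$. Markov's inequality gives
$$Q_1(\mathbb R\setminus E)\le\frac{1-m_1}{1-k(\Delta^{-1+\xi})}\to0.$$
Applying (3) with $f=\log\{1/\Phi(E)\}\,1_E$, we get
$$K(Q_1)\ge Q_1(E)\log\{1/\Phi(E)\}-\log2\ge(1+2/\beta-\xi-o(1))\log\Delta.$$
Since $w_1=c$ and $\xi$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3:** We treat $\mu_{10}>\mu_{20}$; the other sign is the same, because $J$ is invariant under a change of sign of both means. After standardization the data are standard normal and $T_n=|\widehat\mu_1-\widehat\mu_2+\delta|/\widehat\sigma$.

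Let $F_\epsilon=\{\eta:|\mu_1-\mu_2+\delta|\le\epsilon\sigma\}$. For large $n$, acceptance implies $\widehat\eta\in F_\epsilon$. Since $J$ has compact level sets, $\inf_{F_\epsilon}J\to\inf_{F_0}J=H(\delta)$ as $\epsilon\to0$. Theorem 1 gives the upper bound for the probability of acceptance.

For the lower bound, choose $\eta\in F_0$ with $J(\eta)=H(\delta)$, and choose $C_1$ with $w_1C_1^2/2>H(\delta)$. By Theorem 1, the event
$$E_\epsilon=\{|\widehat\mu_1-\widehat\mu_2+\delta|<\epsilon,\ \widehat\sigma>\sigma/2,\ |\bar X|\le C_1\}$$
has probability at least $e^{-nH(\delta)-o(n)}$. Write $\widehat\mu_1-\widehat\mu_2+\delta=\bar X-U$. By equivariance, $(U,\widehat\sigma)$ is a function of the residuals $X_j-\bar X$ and of the second sample, so it is independent of $\bar X$.

Condition on a value of $(U,\widehat\sigma)$ compatible with $E_\epsilon$. Over $(U-\epsilon,U+\epsilon)$, the density of $\bar X$ varies by a factor of at most $e^{2\epsilon(C_1+2\epsilon)n}$. The test accepts when $|\bar X-U|\le t_n\sigma/2$. For large $n$, therefore,
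$$P(T_n\le t_n)\ge\frac{t_n\sigma}{2\epsilon}\,e^{-2\epsilon(C_1+2\epsilon)n}P(E_\epsilon).$$
Letting $n\to\infty$ and then $\epsilon\to0$ proves the first assertion.

By the shift rule, $J$ has the same infimum $B(t)$ over $\{|\mu_1-\mu_2|\ge t\sigma\}$ and over its interior. Hence $-\frac1n\log P_{H_0}(T_n\ge t)\to B(t)$, and $B$ is right continuous. It is left continuous because $J$ has compact level sets. Under the alternative, $T_n\to\delta$ in probability by Theorem 1. The second assertion follows from the monotonicity of the null tail probability. ∎

**Proof of Theorem 4:** The value $\kappa=1$ will correspond to $H$, and $\kappa=3$ to $B$. Define
$$D_\kappa=\inf_{y,q}\big[-c\log y+w_2\{K(q)+a\|q\|_\infty y^\kappa\}\big],$$
where the infimum is over $y>0$ and bounded densities $q$. We shall prove that the exponent equals
$$c\ell(s_\delta)-w_1h(c/w_1)+D_\kappa+o(1).\tag{7}$$

*Step 1: evaluation of (7).* Minimizing over $y$ gives
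$$D_\kappa=\frac c\kappa\log\frac{e\kappa aw_2}c+w_2\inf_q\{K(q)+r\log\|q\|_\infty\},\qquad r=\frac c{\kappa w_2}.$$
A density with $\|q\|_\infty\ge\varphi(0)$ does no better than $\varphi$. Otherwise $\|q\|_\infty=\rho_z$ for some $z$. With $q_z=\min\{\varphi,\varphi(z)\}/N_z$, we then have
$$K(q)\ge\int q\log\frac{q_z}\varphi=-\log N_z-\frac12\int q(x)(z^2-x^2)_+dx\ge-\log N_z-\frac23z^3\rho_z,$$
with equality for $q=q_z$. The right side is asymptotic to $z^2/6$ as $z\to\infty$, while $\rho_z\sim1/(2z)$. So the infimum over $q$ is attained and equals $\Gamma(r)$. Also,
$$c\ell(s_\delta)=\frac{2c}\kappa\log\delta+\frac c2\log\log\delta+\frac c2\log\frac{4+2\beta}\kappa.$$
Thus (7) is the expansion in the theorem.

Since $w_1\ge1/2>c$, Lemma 5 shows that (7) is an upper bound for the exponent. The remaining steps prove that it is a lower bound.

*Step 2: localization.* Let $\delta\to\infty$ along any sequence, and let $Q$ and $\eta\in\mathcal M(Q)$ attain the exponent. Then $|\mu_1-\mu_2|\ge\delta\sigma^{(\kappa-1)/2}$. Let $i$ be an index with the larger $|\mu_i|$, and let $j$ be the other. Lemma 4 applies, so $V_1$ and $V_2$ are bounded. Passing to a subsequence, we may assume that $i$ is fixed, that $\sigma/s_\delta\to y\in(0,\infty)$, and that $Q_i$ converges weakly to some $Q_*$.

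By Lemma 2(b), $m_i\le C/(\delta^2\sigma^{\kappa-1})\le C\sigma$. So we may also assume that $m_i/(2a\sigma)\to\rho<\infty$. By Lemma 2(c), $Q_*$ is a weak limit of distributions whose densities are at most $\rho+o(1)$. It therefore has a density $q$ with $\|q\|_\infty\le\rho$.

Next, $w_jm_j\ge c-o(1)$, so $\mu_j$ is bounded by Lemma 2(b). Since $\delta\sigma^{(\kappa-1)/2}\to\infty$, it follows that $|\mu_i|\to\infty$ and $\sigma\mu_i^2\ge y^\kappa-o(1)$. Hence
$$\liminf\tfrac12m_i\mu_i^2\ge a\|q\|_\infty y^\kappa.\tag{8}$$

*Step 3: the sample that contains the cluster.* By Lemma 2(a) and the inequality $\psi\le k$,
$$w_j\int\psi\Big(\frac{x-\mu_j}\sigma\Big)dQ_j\ge c-w_im_i\ge c-C\sigma.$$
Apply (3) with $f(x)=\{\ell(\sigma)+\zeta\}\psi((x-\mu_j)/\sigma)$. By (6), $\int e^fd\Phi\le1+e^\zeta+o(1)$. As $w_j\le w_1$,
$$w_jK(Q_j)\ge c\ell(\sigma)+c\zeta-w_1\log(1+e^\zeta)-o(1).$$
Choosing $e^\zeta=c/(w_1-c)$ gives
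$$w_jK(Q_j)\ge c\ell(s_\delta)-c\log y-w_1h(c/w_1)-o(1).\tag{9}$$

*Step 4: the sample whose mean is displaced.* Let $g$ be bounded and continuous, let $0<t<1$, and put
$$f(x)=g(x)+\tfrac t2x^2k\Big(\frac{x-\mu_i}\sigma\Big).$$
Since $|\mu_i|\to\infty$ and $\sigma\to0$, we have $f\to g$ pointwise. Also $e^f\le e^{\|g\|_\infty+tx^2/2}$, so $\int e^fd\Phi\to\int e^gd\Phi$ by dominated convergence. Now (3), Lemma 2(b) and (8) give
$$\liminf K(Q_i)\ge\int g\,dQ_*-\log\int e^gd\Phi+ta\|q\|_\infty y^\kappa.$$
Take the supremum over $g$ and let $t\to1$. As $w_i\ge w_2$,
$$\liminf w_iK(Q_i)\ge w_2\{K(q)+a\|q\|_\infty y^\kappa\}.\tag{10}$$

Adding (9) and (10) shows that (7) is a lower bound along the subsequence. The original sequence was arbitrary, so the proof is complete. ∎

**Proof of Corollary 2:** By Theorem 4 we can fix $C_0$ with $H(\delta)+1\le c\ell(\delta^{-2})+C_0$ for all large $\delta$. Lemma 4 then gives a constant $C$ such that $J\ge H(\delta)+1$ on $F_0\cap F'$, where $F'$ is the closed set $\{\sigma\delta^2\notin(C^{-1},C)\}$. Apply the upper bound argument of Theorem 3 to the sets $F_\epsilon\cap F'$. It shows that the probability of accepting with $\widehat\eta^*\in F'$ is at most $e^{-n\{H(\delta)+1\}+o(n)}$. The probability of accepting is $e^{-nH(\delta)+o(n)}$, and the corollary follows. ∎

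**Proof of Theorem 5:** Constants in this proof may depend on $n_1$ and $n_2$, but not on $\delta$. We may assume $n_1\ge n_2$, $\sigma_0=1$ and $\mu_{10}=0$. We treat $\mu_{20}=-\delta$; the other sign is symmetric. For $0<\epsilon\le1/2$, let $E$ be the event on which:

- the $X$'s have range at most $\epsilon$ and mutual distances at least $\epsilon/n$;
- $Y_1\in[-2,-2+\epsilon/4]$ and $Y_2\in[-2+\epsilon/2,-2+\epsilon]$;
- $Y_j\in[-\delta-2j,-\delta-2j+1]$ for $3\le j\le n_2$.

This event is independent of $\bar X$. On it, $(Y_j+\delta)^2\le\delta^2+4$ for $j=1,2$. Hence $P(E)\ge b_\epsilon e^{-\delta^2}$, with $b_\epsilon>0$ free of $\delta$.

We first bound $\widehat\sigma$ on $E$. Since $n_1/n\ge1/2>c$, taking $\mu_1=X_1$ and $\sigma$ a large multiple of $\epsilon$ makes the objective function at least $C^{-1}\epsilon^{-\beta}$. So $\widehat\sigma\le C\epsilon$. In each sample, at most one observation lies at distance less than $\epsilon/(2n)$ from a given point. Therefore $c<2/n+k(\epsilon/(2n\widehat\sigma))$, and $nc>2$ gives $\widehat\sigma\ge\epsilon/C$. Thus $\epsilon/C_1\le\widehat\sigma\le C_1\epsilon$, with $C_1$ free of $\epsilon$.

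The sum $\sum_jk((Y_j-\mu)/\widehat\sigma)$ is at least $1+k(C_1)$ at $\mu=Y_1$. If $|\mu-Y_1|\ge1$, at most one $Y_j$ lies at distance less than $1/2$ from $\mu$, so the sum is at most $1+nk(1/(2C_1\epsilon))$. Fix $\epsilon$ so small that $nk(1/(2C_1\epsilon))<k(C_1)$. Then $|\widehat\mu_2-Y_1|<1$ on $E$.

Since also $|\widehat\mu_1-\bar X|\le\epsilon$, we have $\widehat\mu_1-\widehat\mu_2=\bar X-U$ with $|U|\le4$ on $E$. As in the proof of Theorem 3, $(U,\widehat\sigma,1_E)$ is independent of $\bar X$. Hence
$$P(T_n\le t_n)\ge P(E)\inf_{|u|\le4}P(|\bar X-u|\le t_n\epsilon/C_1)\ge be^{-\delta^2}.\qquad∎$$

**Proof of Theorem 6:** Lemmas 1–3 and Theorem 1 hold, with the same proofs, for a single sample: delete the index 2 and put $w_1=1$. Let $J_1(\mu,\sigma)$ be the resulting rate function. By independence, the two separate estimators jointly satisfy the large deviation principle with rate function
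$$\widetilde J=w_1J_1(\mu_1,\sigma_1)+w_2J_1(\mu_2,\sigma_2).$$
The proof of Theorem 3 applies with $\widehat\sigma^2$ replaced by $(n_2\widetilde\sigma_1^2+n_1\widetilde\sigma_2^2)/n$, whose ratio to $w_2\widetilde\sigma_1^2+w_1\widetilde\sigma_2^2$ tends to one uniformly. It gives
$$\widetilde H(\delta)=\min\{\widetilde J:|\mu_1-\mu_2|=\delta\},\qquad\widetilde B(\delta)=\min\{\widetilde J:(\mu_1-\mu_2)^2\ge\delta^2(w_2\sigma_1^2+w_1\sigma_2^2)\}.$$

*Lower bounds.* For a single sample, $m_1>c$ at every maximizer. Parts (b) and (d) of Lemma 2, together with (4), give for $0<t<1$
$$J_1(\mu,\sigma)\ge\tfrac t2c\mu^2+\tfrac12\log(1-t),\qquad J_1(\mu,\sigma)\ge c\log(1/\sigma)+\tfrac c4\mu^2-C.$$
If $|\mu_1-\mu_2|=\delta$, then $w_1\mu_1^2+w_2\mu_2^2\ge w_1w_2\delta^2$. The first inequality therefore gives the lower bound for $\widetilde H$.

Under the constraint defining $\widetilde B$, both scales are at most $CM/\delta$, where $M=\max_i|\mu_i|$. The second inequality gives
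$$\widetilde J\ge c\log\delta-c\log M+C^{-1}M^2-C\ge c\log\delta-C.$$

*Upper bounds.* Fix $\theta\in(c,1)$ and apply Lemma 3 to each sample separately. For $\widetilde H$, take $\tau=\tau_0$ and centres $w_2\delta$ and $-w_1\delta$. A translation by at most $2$ makes the two means differ by exactly $\delta$, and it costs $O(\delta)$ by the shift rule. Hence $\widetilde H(\delta)\le\frac12\theta w_1w_2\delta^2+O(\delta)$.

For $\widetilde B$, take centres $0$ and $3$ and $\tau=1/(C\delta)$. The means then differ by at least $1$ and both scales are at most $1/\delta$. Hence $\widetilde B(\delta)\le\theta\log\delta+O(1)$. Letting $\theta$ decrease to $c$ completes the proof. ∎
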